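# Navigating Taxonomic Expansions in Knowledge Graphs: Complexity by the Shape of Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expansion graph orders the entities of a knowledge base by what they have in common with a given set of tuples, called a unit. Amendola, Cofone, Manna and Ricioppo introduced three tasks for navigating this graph and determined their complexity for predicates of bounded arity. They left open the precedence task on unary units, the case of unbounded arity, and the effect of structural restrictions on entity summaries.

We show that their upper bounds for the three tasks need no bound on the arity, and that their lower bounds hold for unary units over one binary predicate. Our main result concerns unary units over arbitrarily many unary and binary predicates. It classifies the three tasks for every class of rooted summary graphs that is closed under connected rooted subgraphs. For units of unbounded size there are four cases, in which the similarity task is in P, coNP-complete, PSPACE-complete or NEXP-complete. For units of bounded size there are two cases. In particular, trees of depth two are as hard as arbitrary summaries, whereas caterpillars of any size are tractable for bounded units.

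## 1. Introduction

### 1.1. Context

Entity set expansion starts from a few entities and looks for others that resemble them. In the framework of Amendola, Manna and Ricioppo [AMR24], each tuple of entities is described by a *summary* extracted from a knowledge base. What the tuples of a unit $\mathbf U$ have in common is expressed by a most specific conjunctive formula. Adding a tuple to $\mathbf U$ generalizes that formula, and the *expansion graph* orders the formulas so obtained.

Amendola, Cofone, Manna and Ricioppo [ACMR25] proposed to explore this graph locally. Given two further tuples, their tasks ask whether these fall in the same node (SIM), whether the first strictly precedes the second (PREC), and whether they are incomparable (INC).

For predicates of bounded arity, they proved SIM, INC and PREC complete for NEXP, coNEXP and DEXP, respectively, in the *broad* case, where $|\mathbf U|$ is arbitrary. In the *medium* case, where $|\mathbf U|$ is bounded, the classes are NP, coNP and DP. In the *handy* case, where summaries are also very small, all three tasks are in P.

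### 1.2. Working Example

Let $\mathbf U=\{\langle\mathsf{Ada}\rangle\}$, and consider the following summaries.

| Entity | Summary |
|---|---|
| Ada | worksAt(Ada, Lab), wrote(Ada, P1), cites(P1, P0) |
| Bob | worksAt(Bob, Lab) |
| Cy | worksAt(Cy, Lab), wrote(Cy, P2) |
| Dan | wrote(Dan, P3), cites(P3, P0) |

Ada and Cy both work at the Lab and have written a paper. Bob shares only the first property, so Cy precedes Bob. Dan, like Ada, wrote a paper citing P0, but he is not known to work at the Lab. Thus Cy and Dan are incomparable.

If we forget the names and directions of the relations, each summary becomes a graph rooted at its entity, which we call its *shape*. The four shapes above are paths. An author of three papers, each citing a different paper, has as its shape a tree with three branches of length two. We will see that paths and this seven-vertex tree lie on opposite sides of a complexity boundary.

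### 1.3. Motivation

Three questions about the navigation tasks are left open in [ACMR25].

1. The lower bounds for PREC need tuples of arity at least two. What is its complexity on sets of single entities?
2. Do the upper bounds hold when the arity of predicates is unbounded?
3. Which structural restrictions on summaries, such as acyclicity, lower the complexity?

The third question matters because the handy case is narrow. For a unit of $m$ tuples and a knowledge base with $N$ constants, it allows only $O((\log N)^{1/(m+2)})$ constants in a summary.

### 1.4. Contribution

We answer the first two questions in Theorem 7.1. All six completeness results hold with no bound on the arity of predicates. Hardness holds for unary units over one binary predicate and, in the medium case, for $|\mathbf U|=1$.

Our main result, Theorems 7.2 and 7.3, answers the third question for restrictions on shapes. It assumes unary units and predicates of arity at most two, whose number is not bounded. It covers every class of shapes closed under connected rooted subgraphs. The broad case splits into four cases and the medium case into two, according to explicit graph-theoretic conditions. The bounds of [ACMR25] are those of the hardest case in each.

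Finally, Theorem 7.4 extends the handy case to summaries with $O((\log N/\log\log N)^{1/(m+1)})$ constants. Under the Exponential Time Hypothesis, the exponent $1/(m+1)$ cannot be increased.

## 2. Preliminaries

### 2.1. Basics on Relational Structures and Graphs

A *dataset* is a finite set of atoms over constants. It is *closed under* $\top$ if it contains $\top(c)$ for each of its constants $c$. The *direct product* of datasets $D_1,\dots,D_k$ has $k$-tuples of constants as elements. It contains $p(s_1,\dots,s_\ell)$ whenever $p(s_1[i],\dots,s_\ell[i])\in D_i$ for every $i$. We write $[k]$ for $\{1,\dots,k\}$.

Unless stated otherwise, graphs are finite and undirected, and may have loops. A *star* is a tree in which some vertex is adjacent to all the others. A *caterpillar* is a tree containing a path, called a *spine*, such that every other vertex has a neighbor on it. A tree is a caterpillar if, and only if, it does not contain the *subdivided claw*, which consists of three paths of length two with a common end.

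The two sides of a bipartite graph are called *even* and *odd*, and its edges are written with the even end first. In the *product* $G_1\times\dots\times G_k$ of bipartite graphs, the even vertices are the tuples of even vertices, the odd vertices are the tuples of odd vertices, and the edges are the tuples of edges. If every $G_i$ is connected and has an edge, then the product is connected, because walks of equal parity can be padded to equal length. A *box* is a Cartesian product of sets, one for each coordinate.

### 2.2. Computational Complexity

The class DP (resp., DEXP) consists of the differences of two languages in NP (resp., NEXP). Hardness refers to polynomial-time many-one reductions. Besides the NP-completeness of satisfiability and 3-colorability, and Savitch's theorem, we use the following results.

- **(F1)** Given directed graphs $I_1,\dots,I_k,B$, deciding whether the direct product of the $I_i$ has a homomorphism to $B$ is NEXP-complete [tCD15].
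- **(F2)** For some fixed set of tile types with horizontal and vertical compatibility relations, the following problem is NEXP-complete. Given tile types $\theta_1,\dots,\theta_n$, decide whether the $2^n\times2^n$ grid has a valid tiling whose first row starts with $\theta_1,\dots,\theta_n$. This is the standard tiling problem, in the form used in [tCD15].
- **(F3)** A *one-in-three constraint* says that exactly one of three Boolean variables, not necessarily distinct, is true. Satisfiability of conjunctions of such constraints is NP-complete, and every Boolean relation is definable by an existentially quantified conjunction of them [Sch78].
- **(F4)** Under the Exponential Time Hypothesis (ETH), 3-colorability of $n$-vertex graphs cannot be decided in time $2^{o(n)}$ [IPZ01].

## 3. Framework Overview

Sections 3.1 and 3.2 recall notions from [AMR24, ACMR25].

### 3.1. Units, Summaries and Explanations

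A *selective knowledge base* $\mathcal S=(K,\varsigma)$ consists of a knowledge base $K$, that is, a dataset with an ontology, and a *summary selector* $\varsigma$. For each tuple $\tau$ of constants, $\varsigma(\tau)$ is the closure under $\top$ of a selection of facts entailed by $K$, and it mentions all constants of $\tau$. A *unit* is a finite nonempty set of tuples of the same arity.

A conjunctive formula $x_1,\dots,x_n\leftarrow\alpha_1,\dots,\alpha_\ell$ may contain constants. As in the construction of [ACMR25], its head may repeat a variable. It is *nearly connected* if every atom is linked to a head variable by a chain of atoms in which consecutive atoms share a term. A tuple $\tau$ is an *instance* of the formula if some homomorphism from its atoms to $\varsigma(\tau)$ fixes the constants and sends the head to $\tau$.

A nearly connected formula *explains* a unit $V$ if all tuples of $V$ are instances of it. It *characterizes* $V$ if, moreover, every explanation of $V$ maps into it by a homomorphism that fixes the constants and preserves the head. The *essential expansion* $\mathit{ess}(V)$ is the set of instances of any characterization of $V$.

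### 3.2. Navigation Tasks and Computational Assumptions

An input consists of $\mathcal S$, a unit $\mathbf U$, and distinct tuples $\tau,\tau'\notin\mathbf U$ of the same arity as $\mathbf U$. We call
$$\tau\in\mathit{ess}(\mathbf U\cup\{\tau'\})\qquad\text{and}\qquad\tau'\in\mathit{ess}(\mathbf U\cup\{\tau\})$$
the *first* and the *second test*. The following reformulation can serve as the definition of the tasks.

**Proposition 3.1** ([ACMR25, Section 4]). *SIM holds if, and only if, both tests succeed. INC holds if, and only if, both fail. PREC holds if, and only if, the first succeeds and the second fails.*

In the *broad* case, entailed facts and summaries are computable in polynomial time. In the *medium* case, $|\mathbf U|$ is also bounded by a constant. Unlike [ACMR25], we do not include a bound on the arity of predicates in these assumptions.

All our reductions use an empty ontology and the *component selector*. It returns the connected components of the dataset that meet the given tuple, closed under $\top$.

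### 3.3. Shapes of Summaries

Suppose that all predicates have arity at most two. Draw an edge $uv$ for each atom $p(u,v)$ of $\varsigma(\langle a\rangle)$. The *shape* of this summary is the connected component of $a$, rooted at $a$.

A *class of shapes* $\mathcal H$ is a nonempty class of connected rooted graphs, closed under isomorphism and under connected subgraphs containing the root. In the tasks *over* $\mathcal H$, the unit is unary, predicates have arity at most two, and the summaries of the tuples in $\mathbf U\cup\{\tau,\tau'\}$ are promised to have shapes in $\mathcal H$.

**Definition 3.2.** The *unfolding* $\widehat H$ of a shape $H$ is the following connected bipartite graph. It has an even vertex $(v,0)$ if a walk of even length leads from the root to $v$, and an odd vertex $(v,1)$ if a walk of odd length does. Vertices $(u,0)$ and $(v,1)$ are adjacent if $uv$ is an edge of $H$. Its root is the even copy of the root of $H$.

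We write $\mathrm{ev}(H)$ and $\mathrm{od}(H)$ for the numbers of even and odd vertices of $\widehat H$. The shape $H$ is

- *star-like* if $\widehat H$ is a star;
- *thin* if $\widehat H$ is a caterpillar or a 4-cycle;
- *thick* if it is not thin.

If $H$ is bipartite, then $\widehat H$ is isomorphic to $H$. Otherwise $\mathrm{ev}(H)=\mathrm{od}(H)=|V(H)|$. Hence the star-like shapes are the stars and the single vertex with a loop.

## 4. Overview of the Computational Results

### 4.1. Organization of the results

Tables 1 and 2 display the classification. Section 5 proves the upper bounds, Section 6 builds the reductions, and Section 7 states and proves the theorems.

| Shapes in $\mathcal H$ | SIM | INC | PREC |
|---|---|---|---|
| all star-like, of bounded size | in P | in P | in P |
| all star-like, of unbounded size | coNP | NP | DP |
| all thin, not all star-like | PSPACE | PSPACE | PSPACE |
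| some thick | NEXP | coNEXP | DEXP |

*Table 1. The broad case over $\mathcal H$. Entries other than "in P" denote completeness.*

| Shapes in $\mathcal H$ | SIM | INC | PREC |
|---|---|---|---|
| all thin, or ev bounded, or od bounded | in P | in P | in P |
| otherwise | NP | coNP | DP |

*Table 2. The medium case over $\mathcal H$. Membership holds for every fixed bound on $|\mathbf U|$. Hardness holds once that bound reaches a constant depending on $\mathcal H$.*

### 4.2. Upper bounds

Each test asks for a homomorphism from part of a direct product into one summary. If that summary is thin, the question is an instance of 2-SAT of size polynomial in the product. If all summaries are star-like, the elements of the product can be mapped independently of each other. If ev or od is bounded, then in the medium case the relevant part of the product has a vertex cover of bounded size.

### 4.3. Lower bounds: strategies

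The known reductions make the product connected by attaching a new root to every element of each factor. Within a given class of shapes this is generally impossible, and the target may be as small as a triangle.

We therefore proceed in three steps. First, we show that the two tests can be controlled independently without leaving the class. Second, we show that products of four-vertex paths simulate any finite control acting on a register of bits. Third, we show that every thick target expresses one-in-three constraints.

### 4.4. Positioning within the literature

The closest results are those of [ACMR25]. The formula in Lemma 5.1 is the canonical characterization of [AMR24]. Our addition there is to evaluate it without listing its atoms.

Willard [Wil10] established the NEXP-hardness of the product homomorphism problem. Ten Cate and Dalmau [tCD15] proved hardness for directed graphs, and also for binary structures of bounded size. We borrow from them the decomposition of the successor relation into boxes and, in Theorem 7.1, the attachment of a root. Product simulations into trees, a different problem, are studied in [tCDFL23].

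Classifications of the ordinary homomorphism problem restrict the source [Gro07] or fix the target [FHH03, Bul11]. Here a single restriction applies both to the target and to the factors of an implicitly given source. Unfoldings are the associated bipartite graphs familiar from list homomorphisms [FHH03]. Our translation into 2-SAT is the order encoding, whose use for tractable constraints is studied in [PJ11]. Reading a deterministic computation as undirected reachability goes back to [LP82].

## 5. Computing Essential Expansions

### 5.1. Predicates of Unbounded Arity

Let $V=\{\tau_1,\dots,\tau_k\}$ be an $n$-ary unit, and consider the direct product of its summaries. The elements $r_j=(\tau_1[j],\dots,\tau_k[j])$ are called *free*, and those of the form $(c,\dots,c)$ are called *diagonal*. Let $P$ be the union of the connected components of the product that contain a free element.

Each element $s$ of $P$ receives a set $T(s)$ of terms:

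- $T(s)$ contains a variable $x_s$ if $s$ is free or is not diagonal;
- $T(s)$ contains the constant $c$ if $s=(c,\dots,c)$ occurs in an atom of arity at least two.

Every element of $P$ that is not free occurs in such an atom, so $T(s)\ne\emptyset$. A *variant* of $p(s_1,\dots,s_\ell)$ is an atom $p(t_1,\dots,t_\ell)$ with $t_i\in T(s_i)$ for all $i$. Let $\varphi_V$ have head $x_{r_1},\dots,x_{r_n}$ and, as its body, all variants of the atoms of $P$.

**Lemma 5.1** (cf. [AMR24]). *The formula $\varphi_V$ characterizes $V$.*

*Proof.* The variants of an atom of arity at least two form a connected set, since we can change one position at a time. They also mention all terms attached to the elements of that atom. Hence $\varphi_V$ is nearly connected. The maps $x_s\mapsto s[i]$ show that it explains $V$.

Let $\psi$ explain $V$, as witnessed by $h_1,\dots,h_k$. Since $\psi$ is nearly connected, $h=(h_1,\dots,h_k)$ maps it into $P$. For the same reason, each constant $c$ of $\psi$ occurs in an atom of arity at least two, so $c\in T(h(c))$. Send each constant to itself. Send each variable $z$ to the variable of $T(h(z))$ if there is one, and to its constant otherwise. This preserves the head and maps each atom $\alpha$ to a variant of $h(\alpha)$. ∎

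Even for $k=1$, the formula can be exponentially large in the arity of the predicates. It can nevertheless be evaluated efficiently.

**Proposition 5.2.** *With no bound on the arity of predicates, deciding $\tau\in\mathit{ess}(V)$ is in NEXP in the broad case and in NP in the medium case. If $k=|V|$ is fixed and each summary has at most $d$ constants, it can be decided in time $d^{d^k}$ times a polynomial.*

*Proof.* Compute $P$, which has at most $\prod_i|\varsigma(\tau_i)|$ atoms. Guess a map $h$ from the variables $x_s$ to the constants of $\varsigma(\tau)$ that sends the head to $\tau$, and extend it by the identity on constants.

All variants of $p(s_1,\dots,s_\ell)$ are preserved exactly when the box $h(T(s_1))\times\dots\times h(T(s_\ell))$ is contained in the relation $p$ of $\varsigma(\tau)$. To check this, count the $p$-atoms of $\varsigma(\tau)$ lying in the box and compare their number with $\prod_i|h(T(s_i))|$. This takes polynomial time for each atom of $P$.

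For the last claim, there are at most $d^k$ variables, and we enumerate the maps $h$. ∎

### 5.2. Summaries of Restricted Shape

In a navigation task on a unary unit, $V$ has at least two tuples, so its only free element $r$ is not diagonal. By Lemma 5.1, $\langle b\rangle\in\mathit{ess}(V)$ if, and only if, there is an *admissible map*. This is a homomorphism $h:P\to\varsigma(\langle b\rangle)$ with $h(r)=b$ and $h(c,\dots,c)=c$ for all diagonal elements of $P$.

For the rest of this section, predicates have arity at most two, and $H$ is the shape of $\varsigma(\langle b\rangle)$. Since $P$ is connected, admissible maps take values in $V(H)$. The unary atoms and the conditions on $r$ and on diagonal elements give each $s$ a *list* of allowed values. A map is admissible if, and only if, it respects the lists and the binary atoms.

**Lemma 5.3.** *Let $H$ be thin. Then $H$ is a 4-cycle, or has two vertices, or its vertices can be linearly ordered so that no two ordered pairs $(a,b),(a',b')$ of adjacent vertices satisfy both $a<a'$ and $b<b'$.*

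*Proof.* If $\widehat H$ is a 4-cycle, one of the first two alternatives holds. So let $\widehat H$ be a caterpillar. We claim that $H$ is a caterpillar with a spine $v_0,v_1,\dots$, possibly with a loop added at $v_0$.

This is clear if $H$ is bipartite. Otherwise, let $H$ have $n$ vertices, $\ell$ loops and $e\ge n-1$ other edges. Counting the edges of the tree $\widehat H$ gives $2e+\ell=2n-1$. So $H$ is a tree $F$ with one loop, say at $v$. If $n>1$, then $\widehat H$ contains a copy of $F$ extended by a path $v,v',v''$. This subtree is a caterpillar, so its non-leaves form a path, and $v'$ is an end of that path. Deleting $v'$ gives a spine of $F$ starting at $v$. This proves the claim.

Now place $v_0$ on a line. For $i=0,1,\dots$, place first the neighbors of $v_i$ outside the spine and then $v_{i+1}$. At each stage $v_i$ is at one extreme of the placed vertices, and we put the new vertex beyond the opposite extreme. Each edge then spans all vertices placed so far, so the intervals spanned by the edges, including the loop, are nested.

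If $a<a'$ and $b<b'$, then both ends of the interval of $ab$ are smaller than the corresponding ends for $a'b'$. This contradicts nestedness. ∎

**Proposition 5.4.** *If $H$ is thin, the existence of an admissible map is decidable in P in the medium case and in PSPACE in the broad case.*

*Proof.* We construct an equivalent instance of 2-SAT.

If $H$ has two vertices, each element of $P$ has at most two possible values. The same holds if $H$ is a 4-cycle, because the parity of any walk from $r$ to $s$ determines the side of $h(s)$. One Boolean variable for each element then suffices, and each condition involves at most two variables.

Otherwise use the order of Lemma 5.3. Introduce Boolean variables expressing $h(s)\ge a$, with implications making them monotone in $a$. Then $h(s)\ge a$ and $h(s)\le a$ are literals or constants. Thus $h(s)\ne a$ is a 2-clause, which takes care of the lists.

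Consider an atom $p(s,s')$ of $P$, the relation $R$ of $p$ on $V(H)$, and a pair $(a,b)\notin R$. We need a 2-clause that holds on $R$ and excludes $(a,b)$. If $a$ is not a first coordinate in $R$, use $h(s)\ne a$. If $b$ is not a second coordinate, use $h(s')\ne b$. In the remaining case, we claim that one of
$$\neg\big(h(s)\ge a\wedge h(s')\ge b\big),\qquad\neg\big(h(s)\le a\wedge h(s')\le b\big)$$
holds on $R$.

If not, $R$ contains pairs $(a_1,b_1)$ and $(a_2,b_2)$ with $(a_1,b_1)\le(a,b)\le(a_2,b_2)$ coordinatewise. By Lemma 5.3 they agree in a coordinate, say $a_1=a=a_2$. Then $b_1<b<b_2$. Take $(a_3,b)\in R$, so that $a_3\neq a$. If $a_3<a$, this pair and $(a,b_2)$ violate Lemma 5.3. If $a_3>a$, this pair and $(a,b_1)$ do. This proves the claim.

In the medium case the formula is computed in polynomial time. In the broad case its variables have names of polynomial length. Its clauses can be recognized in polynomial space, because membership in $P$ and parities of walks are reachability questions. A 2-CNF formula is unsatisfiable exactly when some literal and its negation reach each other in the implication graph. Savitch's theorem now gives PSPACE. ∎

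**Proposition 5.5.** *If $\mathrm{ev}$ or $\mathrm{od}$ is bounded on $\mathcal H$, both tests over $\mathcal H$ are in P in the medium case.*

*Proof.* Suppose that $\mathrm{ev}\le c$ on $\mathcal H$. Let $X$ be the set of elements of $P$ reachable from $r$ by a walk of even length. Walks project to walks in the factors, so $|X|\le c^{|V|}$. Every binary atom of $P$ has an argument in $X$. We enumerate the polynomially many maps from $X$ to $V(H)$, and for each of them treat the remaining elements one at a time. The argument for od is the same. ∎

**Proposition 5.6.** *If all shapes in $\mathcal H$ are star-like, both tests over $\mathcal H$ are in coNP in the broad case. If the shapes also have bounded size, the tests are in P.*

*Proof.* If all factors have one-vertex shapes, then $P$ has one element and the test is immediate. Otherwise some factor has a loop-free star as its shape, so $P$ is bipartite, with $r$ even.

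A *role* is a binary predicate or its inverse. For a role $\rho$ and the $i$-th factor, consider the pairs $(u,v)$ that satisfy $\rho$ and for which $((u,0),(v,1))$ is an edge of the unfolding. One side of the unfolding has at most one vertex. Hence these pairs form a product $X_i^\rho\times Y_i^\rho$, where we take both sets empty if there is no pair. Define $X_0^\rho,Y_0^\rho$ in the same way for the target, and put
$$X^\rho=\prod_{i\ge1}X_i^\rho,\qquad Y^\rho=\prod_{i\ge1}Y_i^\rho.$$

Declare $\rho$ *active* if $r\in X^\rho$. Then repeatedly declare $\sigma$ active if $X^\sigma\cap X^\rho$ or $Y^\sigma\cap Y^\rho$ is nonempty for some active $\rho$. Boxes are intersected coordinatewise, so this takes polynomial time. By induction on the distance from $r$, the $\rho$-edges of $P$, read from the even to the odd end, are exactly $X^\rho\times Y^\rho$ if $\rho$ is active. There are none otherwise.

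A map with $h(r)=b$ therefore preserves the binary atoms if, and only if, $h(X^\rho)\subseteq X_0^\rho$ and $h(Y^\rho)\subseteq Y_0^\rho$ for all active $\rho$. These conditions and the lists amount to polynomially many statements of the form "no element of this box takes the value $v$". The domain of $P$ is itself a union of polynomially many boxes.

Hence the test fails exactly when some element of $P$ lies, for every $v\in V(H)$, in a box forbidding $v$. Such an element is a polynomial certificate of failure. If $|V(H)|$ is bounded, we can instead try all choices of $|V(H)|+1$ boxes and check whether they intersect. ∎

## 6. Gadgets for the Lower Bounds

In this section, $\mathcal H$ contains a shape with at least two vertices, and hence the single edge.

### 6.1. Controlling the Two Tests Independently

A *pattern* $A$ consists of a shape $H\in\mathcal H$, an edge of $\widehat H$ at the root, called the *anchor*, and a set $p^A$ of edges of $\widehat H$ for each of finitely many predicates $p$.

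A *product instance* is a sequence $(A_1,\dots,A_k;B)$ of patterns over the same predicates, with *factors* $A_i$ and *target* $B$. In the product of the factors, the anchor is the tuple of anchors, and a $p$-edge is a tuple of $p$-edges. The *body* is the connected component of the anchor in the graph formed by the anchor and all $p$-edges. The instance is *positive* if the body has a map to $B$ that preserves sides, the anchor and all $p$-edges.

**Lemma 6.1.** *From product instances $I,I'$ with $k,k'$ factors, one can compute in polynomial time an input over $\mathcal H$ with $|\mathbf U|=k+k'+1$ such that the first test succeeds if, and only if, $I$ is positive, and the second succeeds if, and only if, $I'$ is positive.*

*Proof.* Let $I=(A_1,\dots,A_k;B)$ and $I'=(A'_1,\dots,A'_{k'};B')$ use disjoint predicates, and let $p_0$ be a new predicate. In every pattern, interpret $p_0$ and each predicate of the other instance by the anchor alone. Add a pattern $E$ consisting of one edge that belongs to all predicates.

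Turn each pattern $A$ into a dataset on a fresh copy of the vertices of its shape, with an atom $p(u,v)$ for every $((u,0),(v,1))\in p^A$. The knowledge base is the union of these datasets. Let $\mathbf U$ consist of the roots of the $A_i$, the $A'_j$ and $E$. Let $\tau,\tau'$ be the roots of $B,B'$. The summaries of all these tuples have shapes in $\mathcal H$.

Consider the first test. The datasets are disjoint, so there are no diagonal elements. Since $E$ is a factor, every binary atom of the product leads from an element whose $E$-coordinate is the root to one whose $E$-coordinate is not. Attach parity $0$ to the coordinates of the former and parity $1$ to those of the latter. This identifies the binary atoms with the $p$-edges of the product of the patterns. It identifies admissible maps with maps into $B$ that preserve sides and $p$-edges. The predicate $p_0$ forces such maps to preserve the anchor.

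An edge whose predicate comes from $I$ equals the anchor in the coordinates $A'_j$, $B'$ and $E$. An edge whose predicate comes from $I'$ equals the anchor in the coordinates $A_i$ and $E$. Thus edges of the two kinds can meet only at the ends of the anchor.

Consequently, $P$ consists of a copy of the body of $I$ and a remainder attached at the anchor. The remainder can always be mapped onto the anchor of $B$. So the first test succeeds exactly when $I$ is positive. The second test is symmetric. ∎

### 6.2. Large Stars

**Proposition 6.2.** *If $\mathcal H$ contains arbitrarily large stars, positivity is coNP-hard.*

*Proof.* The class contains all stars rooted at the center or all stars rooted at a leaf. We use stars of one of these kinds, so all centers lie on the same side and on the anchor.

Take a CNF formula with $n$ variables and nonempty clauses $c_1,\dots,c_\ell$. Besides its anchor, each of the factors $A_1,\dots,A_n$ has two edges, named $0$ and $1$. Besides its anchor, $B$ has edges $1,\dots,\ell$. For each literal $\lambda$ of $c_j$, introduce a predicate $p_{j,\lambda}$. In $A_i$ it contains those of the edges $0,1$ that, as values of the $i$-th variable, do not falsify $\lambda$. In $B$ it contains the edges in $[\ell]\setminus\{j\}$.

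The body is a star. Besides the anchor, it has one edge for each assignment that satisfies some literal of the formula, and this edge belongs to $p_{j,\lambda}$ exactly when the assignment satisfies $\lambda$. It cannot be mapped to the anchor of $B$, and it can be mapped to edge $j$ exactly when the assignment falsifies $c_j$. Assignments outside the body falsify all clauses. So the instance is positive if, and only if, the formula is unsatisfiable. ∎

### 6.3. Bits and Layouts

Assume now that some $H_0\in\mathcal H$ is not star-like. Then the root of $\widehat{H_0}$ lies on a path with four vertices. This is clear if some vertex is at distance three from the root. Otherwise, since $\widehat{H_0}$ is not a star, some vertex is at distance two and the root has at least two neighbors, which again gives such a path.

Name the vertices on each side of this path $0$ and $1$, so that its edges are
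$$(0,0),\qquad(1,0),\qquad(1,1).$$
We call this graph the *bit* $\mathbb B$. Its anchor is $(\epsilon,0)$, where $\epsilon\in\{0,1\}$ names the root.

**Definition 6.3.** A *layout* consists of:

- a *data graph* $Z=Z_1\times\dots\times Z_k$, where each $Z_i$ is a connected subgraph of the unfolding of a shape in $\mathcal H$, with an anchor at the root;
- a *target* $H\in\mathcal H$, with an anchor in $\widehat H$;
- a bipartite multigraph $C$, the *control*, with a distinguished odd vertex $g$;
- for each edge $e$ of $C$, a set $Z_e\subseteq E(Z)$, given as a union of boxes, and a set $R_e\subseteq E(\widehat H)$.

We say that $e$ *carries* $Z_e$ and *allows* $R_e$. The *network* of the layout is the subgraph of $C\times Z$ with the edges $(e,z)$ for $z\in Z_e$. Its *start* is $(g,y)$, where $y$ is the odd end of the anchor of $Z$.

The layout is *solvable* if the component of the start has a side-preserving map to $\widehat H$ that sends the start to the odd end of the anchor and each edge $(e,z)$ into $R_e$.

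**Lemma 6.4.** *A layout can be converted in polynomial time into a product instance with $k+|V(C)|+1$ factors that is positive if, and only if, the layout is solvable.*

*Proof.* By splitting control edges into parallel ones, assume that each carries a single box. Add an isolated even vertex $g_0$ to $C$. Encode each control vertex by a bit string indexed by the control vertices:

- $g_0$ has $\epsilon$ everywhere, and $g$ has $0$ everywhere;
- any other even vertex $q$ has $0$ at position $q$ and $1$ elsewhere;
- any other odd vertex $w$ has $1$ at position $w$ and $0$ elsewhere.

Vertices on the same side have distinct codes. For a control edge $(q,w)$, the code of $q$ is coordinatewise at least that of $w$. So in each position the two codes form an edge of $\mathbb B$.

Take one factor $\mathbb B$ for each position, together with the factors $Z_1,\dots,Z_k$. For each control edge $e$, introduce a predicate $p_e$. In a factor of the first kind, it contains only the edge given by the codes of the ends of $e$. In $Z_i$, it is the $i$-th component of the box $Z_e$. In the target, it is $R_e$.

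The $p_e$-edges of the product are exactly the encoded network edges $(e,z)$. The anchor of the product joins the start to a vertex over $g_0$, which lies on no other edge. Thus the body is the component of the start with the anchor attached. ∎

For $Z=\mathbb B^n$, we can also modify the data. A *rule* $(q,\alpha,q',\beta)$ consists of even control vertices $q,q'$ and maps $\alpha,\beta:J\to\{0,1\}$, where $J\subseteq[n]$. It is implemented by a fresh odd control vertex $w$ and two edges. The edge $(q,w)$ carries the box with component $\{(\alpha(i),0)\}$ at $i\in J$ and $\{(0,0),(1,1)\}$ elsewhere. The edge $(q',w)$ carries the corresponding box for $\beta$.

For each $x$ that agrees with $\alpha$, the rule creates a path of length two from $(q,x)$ to $(q',x')$, where $x'$ is $x$ overwritten by $\beta$. These paths have distinct midpoints, and the rule creates no other edges.

**Proposition 6.5.** *If some shape in $\mathcal H$ is not star-like, positivity is PSPACE-hard.*

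*Proof.* From a word and a fixed language in PSPACE, build a deterministic machine with polynomially many states that works on $n$ binary cells, initially zero, and accepts exactly when the word is in the language. Here $n$ is polynomial, and accepting states have no transitions.

Take $Z=\mathbb B^n$ and the target $H_0$. The even control vertices are the pairs of a state and a head position, and each transition gives a rule on the scanned cell. Join the initial control vertex to $g$ by an edge carrying $\{(0,0)\}^n$. All these edges allow only the anchor. Finally, join each accepting control vertex to a fresh odd vertex by an edge that carries $E(Z)$ and allows $\emptyset$.

The layout is solvable exactly when no accepting configuration is connected to the initial one, ignoring the direction of transitions. By determinism, a configuration leads to acceptance if, and only if, its successor does. So the layout is solvable exactly when the machine does not accept. Since PSPACE is closed under complement, Lemma 6.4 completes the proof. ∎

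### 6.4. Thick Targets

**Lemma 6.6.** *Let $H$ be thick. Then $\widehat H$ has distinct even vertices $\mathsf t,\mathsf f$ with a common neighbor $\mathsf o$, and disjoint edges $(\mathsf t,\mathsf t')$ and $(\mathsf f,\mathsf f')$.*

*Moreover, there is a tree $\Gamma$, with three even leaves and a set $R_e\subseteq E(\widehat H)$ on each edge $e$, such that the side-preserving maps sending each $e$ into $R_e$ take on the leaves exactly the values $(\mathsf t,\mathsf f,\mathsf f)$, $(\mathsf f,\mathsf t,\mathsf f)$ and $(\mathsf f,\mathsf f,\mathsf t)$.*

*Proof.* A *step* is a function that sends each vertex of a subset of one side to one of its neighbors. It suffices to find:

- distinct vertices $a_1,a_2,a_3$ on one side;
- distinct vertices $\mathsf t,\mathsf f$ on the same side of a four-vertex path;
- for each $i$, a sequence of steps sending $a_i$ to $\mathsf t$ and the other two $a_j$ to $\mathsf f$.

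Indeed, if $\mathsf t,\mathsf f$ are odd, one more step along the end edges of the path replaces them by its even vertices. The path then supplies $\mathsf o,\mathsf t',\mathsf f'$. The tree $\Gamma$ consists of three paths from a common center, labeled by the graphs of the steps. Its center can take exactly the values $a_1,a_2,a_3$, and this value determines all the others.

The connected bipartite graph $\widehat H$ is neither a caterpillar nor a 4-cycle. So it contains one of the following subgraphs.

*A 4-cycle with a pendant edge.* Write the cycle as $a_1,\mathsf f,a_2,\mathsf t$, with $a_3$ adjacent to $\mathsf f$. For $i=1,2$, one step suffices. For $i=3$, send $a_3$ to $\mathsf f$ and the others to $\mathsf t$, and continue with $(\mathsf f,\mathsf t)\mapsto(a_1,a_2)\mapsto(\mathsf t,\mathsf f)$.

*A cycle of length $2\ell\ge6$.* Number its vertices modulo $2\ell$. Put $(a_1,a_2,a_3)=(0,2,4)$ and $(\mathsf t,\mathsf f)=(0,2)$. The two vertices other than $a_i$ bound an arc of even length that avoids $a_i$ and its two neighbors on the cycle. Move them toward each other along this arc until they meet, while $a_i$ moves back and forth along one edge of the cycle. This leaves an ordered pair whose difference is an even number between $2$ and $2\ell-2$. Moves in opposite directions reduce the difference to $2$. Moves in the same direction then lead to $(0,2)$.

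*A subdivided claw.* Let its branches be $c,a_i,b_i$, and put $(\mathsf t,\mathsf f)=(c,b_1)$. Send $a_i$ to $b_i$ and the others to $c$, obtaining the pair $(b_i,c)$. For $j\ne i$, we have the reversible steps
$$(b_i,c)\mapsto(a_i,a_j)\mapsto(c,b_j).$$
For $i=2,3$, they lead directly to $(c,b_1)$. For $i=1$, pass through $(b_1,c)$, $(c,b_2)$, $(b_3,c)$ and $(c,b_1)$. ∎

Fix a thick target $H$, which also serves as $H_0$. We build layouts from four parts.

1. **The feeder.** Choose a walk of positive length in $\widehat H$ from the odd end of the anchor to $\mathsf o$. Put a path of the same length in the control, from $g$ to a vertex $g^*$. Each of its edges carries $E(Z)$ and allows only the corresponding edge of the walk. Since $Z$ is connected, all network vertices over this path are connected to the start. Their values are forced and consistent, and those over $g^*$ take the value $\mathsf o$.

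2. **Tracks.** A track is a fresh even control vertex $q$, joined to $g^*$ by an edge that carries $E(Z)$ and allows $\{(\mathsf t,\mathsf o),(\mathsf f,\mathsf o)\}$. For every even vertex $x$ of $Z$, this makes $(q,x)$ an unconstrained Boolean variable in the component of the start.

3. **Wires.** A wire joins a track to an odd control vertex used only by wires, and allows $\{(\mathsf t,\mathsf t'),(\mathsf f,\mathsf f')\}$. The only effect of wires is that variables connected through them in the network take the same value.

4. **Clauses.** A clause is a fresh copy of $\Gamma$ whose leaves are identified with tracks $q_1,q_2,q_3$, and whose edges all carry the same matching $M$ of $Z$. It creates a separate copy of $\Gamma$ for each edge of $M$. Its only effect is a one-in-three constraint on $(q_1,x),(q_2,x),(q_3,x)$, for each even end $x$ of an edge of $M$.

Such a layout is solvable if, and only if, the resulting equalities and one-in-three constraints are satisfiable.

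**Proposition 6.7.** *If some shape in $\mathcal H$ is thick, positivity is NEXP-hard.*

*Proof.* We reduce from (F2). Let $Z=\mathbb B^{2n}$, whose even vertices encode the cells of the grid. Introduce a track $\mathit{one}$ and, for each tile type $\theta$, tracks $\theta,\theta^{\rightarrow},\theta^{\uparrow}$. All rules below are made of wires.

For $0\le j<n$, add the rule $(\theta^{\rightarrow},01^j,\theta,10^j)$ on the last $j+1$ bits of the horizontal coordinate. These rules equate $(\theta^{\rightarrow},x)$ with $(\theta,x')$ whenever $x'$ is the right neighbor of $x$. Treat $\theta^{\uparrow}$ and the vertical coordinate in the same way. For $i\in[n]$, add the rule $(\theta_i,x_i,\mathit{one},x_i)$, where $x_i$ encodes the $i$-th cell of the first row.

Now consider the following fixed Boolean relation on the tracks:

- $\mathit{one}$ is true, and exactly one track $\theta$ is true;
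- $\theta$ and $\eta^{\rightarrow}$ are not both true if $\eta$ may not stand to the right of $\theta$;
- $\theta$ and $\eta^{\uparrow}$ are not both true if $\eta$ may not stand above $\theta$.

Express it by (F3), with a new track for each quantified variable. Impose it at every cell by clauses carrying the perfect matching $\{(0,0),(1,1)\}^{2n}$.

A solution gives a valid tiling with the required first row. Conversely, such a tiling gives a solution in which the variables referring to cells outside the grid are false. Lemma 6.4 completes the reduction. ∎

### 6.5. A Bounded Number of Factors

In the medium case, the data graph must be a product of a few large shapes. We first show that these can be constructed, even if $\mathcal H$ is undecidable.

**Lemma 6.8.** *If $\mathrm{ev}$ is unbounded on $\mathcal H$, a shape $H\in\mathcal H$ with $\mathrm{ev}(H)\ge n$ can be computed in time polynomial in $n$. The same holds for $\mathrm{od}$.*

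*Proof.* If $\mathcal H$ contains all paths rooted at an end, take the one with $2n$ vertices. Otherwise, paths starting at the root have bounded length throughout $\mathcal H$. By connectivity, so do all paths and cycles. Choose a sequence of members along which ev tends to infinity. We may assume that all of them are bipartite or none is.

Suppose that none is. Bounded depth and unbounded size give vertices $v$ whose degree tends to infinity. An odd cycle, possibly a loop, and paths from the root to this cycle and to $v$ form a connected subgraph $F$ of bounded size. Some isomorphism type of $(F,v)$ occurs infinitely often. Hence $F$ with $n$ new leaves at $v$ belongs to $\mathcal H$ for every $n$. This shape is not bipartite, so its value of ev is at least $n$.

Suppose that all are bipartite. In a breadth-first search tree of each, keep only the paths from the root to the even vertices. These trees have bounded depth and unbounded size. So at some fixed depth $j$ they have vertices with arbitrarily many children. If $j$ is odd, these children are even. If $j$ is even, each of them has an even child. Hence $\mathcal H$ contains a path of length $j$ from the root with $n$ branches at its end, of length one in the first case and two in the second. This shape has at least $n$ even vertices.

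For od, exchange the parities. ∎

**Proposition 6.9.** *If $\mathcal H$ contains a thick shape, and both $\mathrm{ev}$ and $\mathrm{od}$ are unbounded on it, then positivity is NP-hard for a fixed number of factors.*

*Proof.* Take a conjunction of at most $n$ one-in-three constraints over variables $v_1,\dots,v_n$, where $n\ge2$. By Lemma 6.8, compute $H_1,H_2\in\mathcal H$ with $\mathrm{ev}(H_1)\ge n$ and $\mathrm{od}(H_2)\ge n$. Let $W=\widehat{H_1}\times\widehat{H_2}$. Pair $n$ edges of $\widehat{H_1}$ having distinct even ends with $n$ edges of $\widehat{H_2}$ having distinct odd ends. This gives a matching $e_1,\dots,e_n$ of $W$.

Use the data graph $Z=W\times W$, with arbitrary anchors. Call $\{e_i\}\times E(W)$ the $i$-th *row* and $E(W)\times\{e_j\}$ the $j$-th *column*. Each forms a copy of the connected graph $W$. Distinct rows are vertex-disjoint, and so are distinct columns. Row $i$ and column $j$ share the edge $(e_i,e_j)$.

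Besides the feeder, use tracks $q_0,\dots,q_3$ and odd control vertices $w_0,\dots,w_3$, connected as follows.

- A wire $(q_0,w_0)$ carries all rows. Thus $q_0$ has a single value along row $i$, which represents $v_i$.
- For $a\in[3]$, a wire $(q_a,w_a)$ carries all columns. Thus $q_a$ has a single value along column $j$.
- For $a\in[3]$, a wire $(q_0,w_a)$ carries those edges $(e_i,e_j)$ for which $v_i$ is the $a$-th variable of constraint $j$. This equates the value of $q_a$ on column $j$ with that of $v_i$.
- One clause on $q_1,q_2,q_3$ carries the edges $(e_j,e_j)$, for all constraints $j$.

The layout is solvable if, and only if, the conjunction is satisfiable. Its data graph has four factors, and the number of control vertices depends only on the fixed thick target. The claim follows from Lemma 6.4 and (F3). ∎

## 7. Deciding and Classifying the Navigation Tasks

Suppose that both tests belong to a class $\mathsf C$ closed under union and intersection. By Proposition 3.1, SIM is then in $\mathsf C$, INC is in $\mathsf{coC}$, and PREC is a difference of two languages in $\mathsf C$.

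Conversely, suppose that any two instances of a $\mathsf C$-hard problem can be encoded in polynomial time as the two tests of one input. Using the same instance twice shows that SIM is $\mathsf C$-hard and INC is $\mathsf{coC}$-hard. Using two instances shows that PREC is hard for the differences of languages in $\mathsf C$. For both NP and coNP, these differences form DP. We use these two observations throughout the section.

### 7.1. Unrestricted Summaries

**Theorem 7.1.** *With no bound on the arity of predicates, SIM, INC and PREC are complete for NEXP, coNEXP and DEXP, respectively, in the broad case, and for NP, coNP and DP in the medium case.*

*The lower bounds hold for every fixed arity $n\ge1$ of the unit, with an empty ontology and one binary predicate besides $\top$. In the medium case they hold for $|\mathbf U|=1$.*

*Proof.* The upper bounds follow from Proposition 5.2.

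For the lower bounds, take two instances $(I_1,\dots,I_k;B)$ and $(J_1,\dots,J_k;B')$ of the problem in (F1). They may be assumed to have equally many factors, since a single vertex with a loop is a neutral factor. Build the following pairwise disjoint directed graphs.

- $A_i$ consists of $I_i$, $J_i$ and a root $a_i$. It has an arc from each vertex of $J_i$ to $a_i$, and from $a_i$ to each vertex of $I_i$.
- $F$ consists of $B$, a root $b$ and a vertex $z$. It has arcs $z\to z$ and $z\to b$, and an arc from $b$ to each vertex of $B$.
- $F'$ consists of $B'$, a root $b'$ and a vertex $z'$. It has arcs $b'\to z'$ and $z'\to z'$, and an arc from each vertex of $B'$ to $b'$.

The dataset is their union. Put $\mathbf U=\{\langle a_i\rangle:i\in[k]\}$, $\tau=\langle b\rangle$ and $\tau'=\langle b'\rangle$. No diagonal elements arise.

Suppose that the first test succeeds. In the product of the $A_i$ and $F'$, the out-neighbors of the root induce a copy of $\prod_iI_i$. They must be mapped to out-neighbors of $b$. Hence $\prod_iI_i$ maps to $B$.

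Conversely, let $h:\prod_iI_i\to B$ be a homomorphism. Map a tuple $s$ of $\prod_iA_i$ to

- $z$, if some coordinate $s[i]$ lies in $J_i$;
- $b$, if no coordinate does but some $s[i]$ equals $a_i$;
- $h(s)$ otherwise.

Consider an arc $s\to s'$. If some $s'[i]$ lies in $J_i$ or equals $a_i$, then $s[i]$ lies in $J_i$, and the arc is mapped to $z\to z$ or $z\to b$. Otherwise $s'$ is mapped into $B$ and $s$ is mapped to $b$ or to $h(s)$, so the arc is again preserved. Composing this homomorphism with the projection onto $\prod_iA_i$ shows that the first test succeeds.

Reversing all arcs shows that the second test succeeds exactly when $\prod_iJ_i$ maps to $B'$. This settles the broad case. For the medium case, take $k=1$ and let $B,B'$ be triangles with arcs in both directions. The tests then express two independent instances of 3-colorability.

For arity $n>1$, append to each tuple $n-1$ fresh constants that occur only in $\top$-atoms. The additional free elements of the product are isolated, so the tests are unchanged. ∎

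### 7.2. Summaries of Restricted Shape

Recall that the tasks over $\mathcal H$ concern unary units and predicates of arity at most two, and that $\mathcal H$ is closed under connected rooted subgraphs.

**Theorem 7.2.** *For every class of shapes $\mathcal H$, the following hold in the broad case over $\mathcal H$.*

1. *If all shapes are star-like and their size is bounded, all three tasks are in P.*
2. *If all shapes are star-like and their size is unbounded, SIM is coNP-complete, INC is NP-complete and PREC is DP-complete.*
3. *If all shapes are thin and some shape is not star-like, all three tasks are PSPACE-complete.*
4. *If some shape is thick, SIM is NEXP-complete, INC is coNEXP-complete and PREC is DEXP-complete.*

*Proof.* The upper bounds follow from Proposition 5.6 in cases 1 and 2, from Proposition 5.4 in case 3, and from Proposition 5.2 in case 4. For the lower bounds in cases 2, 3 and 4, combine Lemma 6.1 with Propositions 6.2, 6.5 and 6.7, respectively. ∎

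**Theorem 7.3.** *For every class of shapes $\mathcal H$, the following hold in the medium case over $\mathcal H$.*

1. *If all shapes are thin, or $\mathrm{ev}$ is bounded, or $\mathrm{od}$ is bounded, then all three tasks are in P for every fixed bound on $|\mathbf U|$.*
2. *Otherwise there is a constant $m$, depending on $\mathcal H$, such that on units of at most $m$ tuples SIM is NP-complete, INC is coNP-complete and PREC is DP-complete.*

*Proof.* Case 1 follows from Propositions 5.4 and 5.5. In case 2, membership follows from Proposition 5.2. Hardness follows from Proposition 6.9 and Lemma 6.1, which keeps $|\mathbf U|$ bounded. ∎

For example, the trees of depth at most two include the subdivided claw, and both ev and od are unbounded on them. They therefore fall in the hardest case of both theorems, so acyclicity does not lower the complexity.

Theorem 7.2 also settles the broad case, in the same setting, for summaries with at most $d$ constants. For $d=1$ the tasks are in P. For $d=2$ they are PSPACE-complete, since all shapes are thin and an edge with one loop is not star-like. For $d\ge3$ case 4 applies, since a triangle unfolds to a 6-cycle.

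### 7.3. Small Summaries

**Theorem 7.4.** *Fix $m\ge1$ and consider the medium case with $|\mathbf U|=m$. Let $N$ be the number of constants in the facts entailed by the knowledge base, and let $d$ be the largest number of constants in the summary of an input tuple.*

1. *If $d^{m+1}\log d=O(\log N)$, all three tasks are in P, with no bound on the arity of predicates.*
2. *Under ETH, for every $\varepsilon>0$, none of the three tasks is in P on the inputs with $d\le(\log N)^{1/(m+1)+\varepsilon}$, even for unary units and predicates of arity at most two.*

*Proof.* The first claim is Proposition 5.2 with $k=m+1$.

For the second, let $G$ be a graph with $n$ vertices, and put $\ell=\lceil n^{1/(m+1)}\rceil$. Identify the vertices of $G$ with distinct points of $[\ell]^{m+1}$. For each edge $uv$, fix an orientation and introduce a predicate $p_{uv}$. Build the following disjoint datasets.

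- For $i\in[m+1]$, $A_i$ has constants $[\ell]$ and the atoms $p_{uv}(u[i],v[i])$.
- $B$ has constants $[\ell]\times[3]$ and the atoms $p_{uv}\big((u[m+1],a),(v[m+1],a')\big)$ for $a\ne a'$.

Give each dataset a root, joined to all its other constants by a common predicate $\mathit{link}$. Let $\mathbf U$ consist of the roots of $A_1,\dots,A_m$. Let $\tau$ and $\tau'$ be the roots of $B$ and $A_{m+1}$, respectively.

In the first test, the root of the product is linked to all points of $[\ell]^{m+1}$, and the only $p_{uv}$-atom is $p_{uv}(u,v)$. A 3-coloring $\chi$ gives an admissible map with $u\mapsto(u[m+1],\chi(u))$. Conversely, the second components of an admissible map form a 3-coloring. The second test always succeeds, because $B$ projects onto $A_{m+1}$. So SIM holds exactly when $G$ is 3-colorable.

Now add a unary predicate that holds on all roots except that of $A_{m+1}$. The first test is unchanged and the second fails. So PREC holds exactly when $G$ is 3-colorable, and INC holds exactly when it is not.

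Here $d=3\ell+1=O(n^{1/(m+1)})$. Add isolated constants until $d\le(\log N)^{1/(m+1)+\varepsilon}$. This requires only $\log N=O(n^{1/(1+\varepsilon(m+1))})$, so the input has size $2^{o(n)}$. A polynomial algorithm would therefore contradict (F4). ∎

## 8. Conclusions and Future Work

The completeness results of [ACMR25] for the navigation tasks hold for every arity of the unit and need no bound on the arity of predicates. For unary units over unary and binary predicates, the complexity under a subgraph-closed restriction on shapes can be read off the unfoldings.

Several questions remain. Our lower bounds for restricted shapes use a growing number of predicates, and atoms that point both toward and away from the root. Fixed schemas and restrictions on directions would need a separate classification. We have not determined the least constant $m$ in Theorem 7.3, or whether it can be chosen independently of $\mathcal H$. Finally, we have not addressed the gaps left in [ACMR25] for computing canonical and core characterizations.
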